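\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A Short Convergence Proof for the Generalized $SO(3)$-MEKF with a Bounded Riccati Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Aslam, Haydar, and Akhtar for the Generalized $SO(3)$-MEKF, a filter for attitude and gyro bias. The hypotheses are theirs: no noise, positive definite weights, an initial attitude error other than a half-turn, and a Riccati solution bounded above and below for all time. One quaternion identity gives the error dynamics, and one diagonal entry of the Riccati equation turns the Lyapunov inequality into an explicit exponential bound. No stability theorem is invoked. Since the filter is undefined at a half-turn error, the hypothesis on the Riccati solution presupposes that such an error is never reached. We show separately that this cannot be inferred from the initial condition, and that a smooth continuation of the filter obeys the same estimate, under the same Riccati bounds, even through half-turns.
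\end{abstract}

\section{Introduction}

Aircraft and spacecraft commonly determine their orientation by combining attitude measurements with the output of a biased rate gyro. Two widely used tools for this task are fixed-gain observers and the multiplicative extended Kalman filter (MEKF) \cite{lefferts,markley}.

Among fixed-gain designs, the complementary filter of Mahony et al.\ \cite{mahony} is almost globally stable. Thienel and Sanner \cite{thienel} obtained exponential convergence of a quaternion bias observer by a persistent excitation argument. Less is known when the gains come from a Riccati equation. Jensen's almost global results \cite{jensen} cover the MEKF without bias and the MEKF with constant gains. Stovner et al.\ \cite{stovner} obtain a global result by adding an auxiliary observer, while the recent Riccati observer of Melis et al.\ \cite{melis}, which uses scalar measurements, has a local guarantee.

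Aslam, Haydar, and Akhtar \cite{aslam} introduced a modified MEKF, the Generalized $SO(3)$-MEKF. Their Theorem~1 states that, without noise and with a Riccati solution bounded above and below, its Lyapunov rate is negative definite and zero error is almost globally uniformly asymptotically stable (AGUAS). Their proof is the only one we know. It derives the error dynamics by a long matrix calculation, uses the spectrum of an auxiliary matrix $E$ to establish definiteness, and concludes with \cite[Theorem 4.9]{khalil}.

We keep their hypotheses and their Lyapunov function, and simplify the argument in two ways. First, their attitude error vector is twice the vector part of the error quaternion. Its dynamics is therefore the usual quaternion kinematics, and the only estimate needed for $E$ is Pythagoras' theorem. This removes both the matrix calculation and the spectral analysis. Second, the Lyapunov function decays at a rate of at least a constant times $\eta^2$, where $\eta$ is the scalar part of the quaternion. The last diagonal entry of the Riccati solution grows whenever $\eta^2$ is small. Since that entry is bounded, one integration gives exponential convergence, with no appeal to a stability theorem.

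Section~\ref{sec:prelim} recalls the quaternion formulas, and Section~\ref{sec:problem} derives the error system. Section~\ref{sec:stability} states the filter and proves the theorem. Its last subsection, which the proof does not use, examines half-turn errors.

\section{Preliminaries}\label{sec:prelim}

We write $x^\times$ for the matrix of $y\mapsto x\times y$, and $\vee$ for the inverse of $x\mapsto x^\times$. For $R\in SO(3)$ with $\tr R\neq-1$, that is, for a rotation other than a half-turn, the filter of \cite{aslam} uses
\begin{gather*}
\psi=\tfrac12(R-R^\top)^\vee,\qquad e_R=\frac{2\psi}{\sqrt{1+\tr R}},\\
E=\frac{(\tr R)I-R^\top+\tfrac12e_Re_R^\top}{\sqrt{1+\tr R}}.
\end{gather*}
Let $q=(\eta,\varepsilon)$ be the unit quaternion of $R$ with $\eta>0$, so that
\[
R=(2\eta^2-1)I+2\varepsilon\varepsilon^\top+2\eta\varepsilon^\times .
\]
Then $1+\tr R=4\eta^2$, and substitution gives
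\begin{equation}
e_R=2\varepsilon,\qquad \psi=\eta e_R,\qquad E=\eta I+\varepsilon^\times. \label{eq:dict}
\end{equation}
Since $x$ is orthogonal to $\varepsilon\times x$,
\begin{equation}
\|E^\top x\|^2=\eta^2\|x\|^2+\|\varepsilon\times x\|^2\geq\eta^2\|x\|^2. \label{eq:pyth}
\end{equation}
Finally, the quaternion form of $\dot R=Ra^\times-b^\times R$ is $2\dot q=q\otimes(0,a)-(0,b)\otimes q$, where $\otimes$ is Hamilton's product. In components,
\begin{equation}
2\dot\eta=\varepsilon^\top(b-a),\qquad 2\dot\varepsilon=Ea-E^\top b. \label{eq:kin}
\end{equation}
This kinematic identity is classical \cite{lefferts,markley}. The quaternion expression for $E$ also appears in \cite{aslam}, where it is used for implementation.

\section{Problem Formulation}\label{sec:problem}

The theorem concerns noise-free measurements, so we omit the disturbances from the outset. The attitude $R$, gyro bias $\beta$, gyro output $\omega_m$, and measured attitude $Y$ satisfy
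\begin{equation}
\dot R=R\omega^\times,\quad \dot\beta=0,\quad \omega_m=\omega+\beta,\quad Y=R. \label{eq:plant}
\end{equation}
The angular velocity $\omega(t)$ is continuous and need not be bounded. With $\hat\omega=\omega_m-\hat\beta$, the estimator is
\begin{equation}
\dot{\hat R}=\hat R(\hat\omega+G_q\psi)^\times,\qquad \dot{\hat\beta}=G_b\psi. \label{eq:est}
\end{equation}
Here and below, $\psi,e_R,E,\eta,\varepsilon$ are evaluated at the attitude error $\tilde R=\hat R^\top R=\hat R^\top Y$. Put
\[
\tilde\beta=\beta-\hat\beta,\qquad
z=\begin{bmatrix}e_R\\ \tilde\beta\end{bmatrix},\qquad
F=\begin{bmatrix}-\hat\omega^\times&-E\\0&0\end{bmatrix}.
\]

\begin{proposition}\label{prop:error}
Along \eqref{eq:plant}--\eqref{eq:est}, while $\tr\tilde R\neq-1$,
\begin{equation}
\dot z=Fz-\begin{bmatrix}E^\top G_q\\G_b\end{bmatrix}\psi. \label{eq:error}
\end{equation}
\end{proposition}

\begin{proof}
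We have $\dot{\tilde R}=\tilde Ra^\times-b^\times\tilde R$ with $a=\hat\omega-\tilde\beta$ and $b=\hat\omega+G_q\psi$. Since $(E-E^\top)\hat\omega=-\hat\omega^\times e_R$, equation \eqref{eq:kin} gives the first block row. The second is $\dot{\tilde\beta}=-G_b\psi$.
\end{proof}

\section{Filter and Stability Analysis}\label{sec:stability}

\subsection{Filter Equations}

Fix symmetric positive definite $3\times3$ weights $Q_1,Q_2,Q_3$, and set
\[
C=\begin{bmatrix}I&0\end{bmatrix},\quad S=C^\top Q_3^{-1}C,\quad Q_G=\diag(EQ_1E^\top,Q_2).
\]
Written in terms of $\eta=\frac12\sqrt{1+\tr\tilde R}$, the Generalized $SO(3)$-MEKF is the estimator \eqref{eq:est} with
\begin{align}
\begin{bmatrix}E^\top G_q\\G_b\end{bmatrix}&=\eta PC^\top Q_3^{-1}, \label{eq:gain}\\
\dot P&=FP+PF^\top+Q_G-\eta^2PSP, \label{eq:ric}
\end{align}
where $P$ is a symmetric $6\times6$ matrix. By \eqref{eq:pyth}, $E$ is invertible, so \eqref{eq:gain} determines the gains.

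\begin{remark}
Since $E^\top E=I-\varepsilon\varepsilon^\top$ and $E^\top\varepsilon=\eta\varepsilon$, the solution of \eqref{eq:gain} is
\begin{equation}
\begin{bmatrix}G_q\\G_b\end{bmatrix}=\diag(\eta E+\varepsilon\varepsilon^\top,\ \eta I)\,PC^\top Q_3^{-1}. \label{eq:explicit}
\end{equation}
The first diagonal block equals $\frac12((\tr\tilde R)I-\tilde R^\top+e_Re_R^\top)$. The explicit matrix formula in \cite{aslam} omits the transpose on $\tilde R$. We treat this as a misprint, because the proof there uses \eqref{eq:gain} and the quaternion gain there agrees with \eqref{eq:explicit}.
\end{remark}

\subsection{Filter Stability}

The quantities $e_R$ and $E$, and hence the filter, are defined only for $\tr\tilde R\neq-1$. Let $[t_0,T)$ be the maximal interval of existence of a solution in this domain. As in \cite{aslam}, we take $V=z^\top P^{-1}z$ and make the following assumption.

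\begin{assumption}\label{ass:P}
There are constants $\underline p,\overline p>0$ for which $\underline pI\leq P(t)\leq\overline pI$ along the solution.
\end{assumption}

Let $\mu$ be the smallest eigenvalue of $\diag(Q_1,Q_2)$, and put
\[
r=\|Q_3^{-1}\|,\qquad \kappa=\frac{\mu}{r\overline p^{\,3}}.
\]

\begin{theorem}\label{thm:main}
Consider \eqref{eq:plant}--\eqref{eq:est} with the filter \eqref{eq:gain}--\eqref{eq:ric}. If $\tr\tilde R(t_0)\neq-1$ and Assumption~\ref{ass:P} holds, then throughout $[t_0,T)$,
\begin{align}
\dot V&\leq-\frac{\mu}{\overline p^{\,2}}\Big(1-\frac{\|e_R\|^2}{4}\Big)\|z\|^2, \label{eq:negdef}\\
\|z(t)\|^2&\leq\frac{\overline p}{\underline p}\,e^{\kappa\overline p}\,e^{-\kappa\mu(t-t_0)}\,\|z(t_0)\|^2. \label{eq:exp}
\end{align}
Thus $\dot V$ is negative definite on the whole domain $\|e_R\|<2$. When $P(t)$ exists and obeys the assumed bounds for all $t\geq t_0$, the error tends to zero exponentially, with constants depending only on $\underline p,\overline p$ and the weights. In particular, $z=0$ is then uniformly stable and uniformly attractive, which is the AGUAS conclusion of \cite[Theorem 1]{aslam}.
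\end{theorem}

\begin{proof}
Since $\psi=\eta Cz$, equations \eqref{eq:error} and \eqref{eq:gain} give $\dot z=(F-\eta^2PS)z$. Put $y=P^{-1}z$. On substituting \eqref{eq:ric}, the terms in $F$ cancel:
\begin{equation}
\dot V=2y^\top\dot z-y^\top\dot Py=-y^\top Q_Gy-\eta^2z^\top Sz. \label{eq:Vdot}
\end{equation}
By \eqref{eq:pyth} and $\eta^2\leq1$, we have $Q_G\geq\mu\eta^2I$. Also $S\geq0$ and $V=y^\top Py\leq\overline p\|y\|^2$. Hence
\begin{equation}
\dot V\leq-(\mu/\overline p)\,\eta^2V. \label{eq:one}
\end{equation}
This gives \eqref{eq:negdef}, because $\eta^2=1-\|e_R\|^2/4$ and $V\geq\|z\|^2/\overline p$.

Let $p=P_{66}$. The last row of $F$ vanishes and $\|PSP\|\leq r\overline p^{\,2}$, so the $(6,6)$ entry of \eqref{eq:ric} gives
\begin{equation}
\dot p\geq\mu-r\overline p^{\,2}\eta^2. \label{eq:two}
\end{equation}
Eliminating $\eta^2$ between \eqref{eq:one} and \eqref{eq:two} yields $\dot V\leq\kappa(\dot p-\mu)V$. Therefore $Ve^{\kappa(\mu t-p)}$ is nonincreasing. Since $0<p\leq\overline p$ and $\|z\|^2/\overline p\leq V\leq\|z\|^2/\underline p$, we obtain \eqref{eq:exp}.
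\end{proof}

\begin{remark}
The function $V$ and the identity \eqref{eq:Vdot} are those of \cite{aslam}, where the choice of $V$ is traced to Markley, Berman, and Shaked \cite{mbs}. The computation is standard for Riccati observers; see, for example, \cite{hamel}. Inequality \eqref{eq:two} says that a bound on $P$ makes $\eta$ persistently exciting. Links between covariance bounds and excitation are familiar in recursive least squares \cite{goel}, and the use of excitation to strengthen a Lyapunov function is developed in \cite{malisoff}. What we add is that, for this filter, a single entry of $P$ already supplies the required correction to $V$.
\end{remark}

\begin{remark}
The right-hand side of \eqref{eq:negdef} vanishes on the boundary $\|e_R\|=2$. The Lyapunov theorem used in \cite{aslam} therefore gives convergence only from sublevel sets that stay away from this boundary. Inequality \eqref{eq:two} removes that limitation: \eqref{eq:exp} allows any initial bias error and arbitrarily close approaches to a half-turn.
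\end{remark}

\subsection{Quaternion Continuation and Half-Turn Errors}

Any asymptotic conclusion requires $T=\infty$, which is implicit in \cite{aslam} when $P(t)$ is assumed bounded for all time. We now show that this reading is necessary, and that a smooth continuation of the filter dispenses with it.

Let $(\eta,\varepsilon)$ be a quaternion of $\tilde R$ chosen continuously in time, with $\eta$ free to change sign. Take \eqref{eq:dict} as the definition of $e_R,\psi,E$, and use the gains \eqref{eq:explicit} and the update \eqref{eq:ric}. We call this the \emph{continued filter}. Its closed-loop equations are polynomial in $(\eta,\varepsilon,\tilde\beta,P)$, and it coincides with the original filter while $\eta>0$. Unlike the quaternion implementation in \cite{aslam}, it contains neither $|\eta|$ nor $\operatorname{sgn}\eta$.

\begin{proposition}
For the system \eqref{eq:plant}, the following hold.
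\begin{enumerate}
\item[(a)] A solution of the continued filter that satisfies Assumption~\ref{ass:P} on its maximal interval exists for all $t\geq t_0$ and satisfies \eqref{eq:exp}, whatever its initial error.
\item[(b)] For the original filter, Assumption~\ref{ass:P} on $[t_0,T)$ and $V(t_0)<4/\overline p$ imply $T=\infty$.
\item[(c)] For some $t_0$, there is a nonempty open set of initial states $(\tilde R,\tilde\beta,P)$ with $\tr\tilde R\neq-1$ from which the original filter reaches a half-turn error in finite time, with $\frac12I<P<2I$ until then.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For every value of $\eta$, equations \eqref{eq:pyth} and \eqref{eq:kin} hold, and \eqref{eq:explicit} implies \eqref{eq:gain}. The proofs of Proposition~\ref{prop:error} and \eqref{eq:exp} therefore apply unchanged. The state stays in a compact set, so the solution is global.

(b) We have $4(1-\eta^2)=\|e_R\|^2\leq\overline pV(t_0)<4$. Hence $\eta$ is bounded away from zero and the state stays in a compact subset of the domain.

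(c) Fix $\tau>0$ and take a local solution of the continued filter with $\eta=0$, $\tilde\beta=-\varepsilon$, and $P=I$ at time $\tau$. There $\psi=0$, so \eqref{eq:kin} gives $2\dot\eta(\tau)=-1$. For small $h>0$ we thus have $\eta(\tau-h)>0>\eta(\tau+h)$, and $\frac12I<P<2I$ on $[\tau-h,\tau+h]$. By continuous dependence, these strict inequalities persist for all nearby initial states at $t_0=\tau-h$. Each such solution solves the original filter until the first zero of $\eta$.
\end{proof}

\begin{remark}
Part (a) is not an unconditional global stability result. For instance, the set $\eta=0$, $\tilde\beta=0$ is invariant, and on it $P_{66}$ grows linearly, so Assumption~\ref{ass:P} fails. One could also restart the original filter after each crossing of $\eta=0$. The vector $e_R$ then jumps, so $z$ does not solve \eqref{eq:error} across the crossing. Theorem~\ref{thm:main}, like the argument in \cite{aslam}, applies to such a trajectory only on intervals free of crossings.
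\end{remark}

\section{Conclusion}

For noise-free measurements and a Riccati solution bounded above and below for all time, the stability theorem for the Generalized $SO(3)$-MEKF follows from quaternion kinematics and the two scalar inequalities \eqref{eq:one} and \eqref{eq:two}. The same inequalities show that the convergence is exponential and give its rate explicitly.

\end{document}
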